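# EXTRAGRADIENT METHODS WITH NEARLY OPTIMAL TOLERANCE TO ERRORS FOR MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable variational inequality with a monotone Lipschitz mapping in a Hilbert space. Projected steps are computed with arbitrary errors of norm at most $\Delta_k$, while linear combinations of stored vectors are exact. Let $D$ be the initial distance to a solution and $\Delta=\sum\Delta_k$. For each $\alpha\in(1/2,1)$, we construct an extragradient method with power-law memory that has only $O((D/\epsilon)^{1/\alpha}+\Delta/\epsilon)$ iterates with residual above $\epsilon$. The term $\Delta/\epsilon$ is optimal, whereas the classical method can have order $\Delta^2/\epsilon^2$ such iterates. A second method reaches the residual $O(D/N+\delta\log\log N)$ in $N$ steps when the errors are bounded by $\delta$. It retains the accelerated rate $O(1/k)$ whenever $\sum\Delta_k\log\log k<\infty$: deterministically for nonincreasing $\Delta_k$, and almost surely, using randomization, in general. Both methods use growing memory. Neither needs to know $D$ or the errors.

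**Keywords.** Computational error, Extragradient method, Hilbert space, Oracle complexity, Variational inequality.

**2020 Mathematics Subject Classification:** 47H05, 47H14, 65K15.

## 1. Introduction

The extragradient method [9] is a basic tool for solving variational inequalities, and any implementation performs its steps inexactly. Zaslavski studied the effect of bounded errors in [17] and of summable errors in [18]. In the latter paper he showed that only finitely many iterates fail to be $\epsilon$-approximate solutions. His bound on their number is quadratic in $1/\epsilon$, in the size of the initial data and in the total error. In this paper we ask how much of this loss is forced by the errors and how much is due to the method. For monotone problems we answer this question up to an iterated logarithm.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $X$, with metric projection $P_C$. Throughout, $f:X\to X$ is $L$-Lipschitz on $X$ and monotone on $C$, and the set
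$$S=\{x\in C:\ \langle f(x),\xi-x\rangle\ge0\text{ for all }\xi\in C\}$$
is nonempty. We fix $x_0\in X$ and $u_*\in S$ and put $D=\|x_0-u_*\|$. Accuracy is measured by the residual
$$R(x)=\|x-P_C(x-L^{-1}f(x))\|.$$
If $R(x)\le\epsilon$, then $v=P_C(x-L^{-1}f(x))$ satisfies
$$\|x-v\|\le\epsilon,\qquad \langle f(v),\xi-v\rangle\ge-2L\epsilon\|\xi-v\|\quad\text{for all }\xi\in C.$$
Thus $x$ is close to an approximate solution in the sense of [18].

A *call* is an evaluation of $P_C(x-\tau f(y))$, where the method chooses $x,y\in X$ and $\tau\in(0,1/L]$. The norms of the errors in the answers are bounded by a fixed sequence $\{\Delta_k\}$, unknown to the method. The errors may otherwise depend on the past in any way. Linear combinations and norms of stored vectors are computed exactly.

With exact calls, anchored methods have residual $O(D/k)$ [3, 15]; see also [7]. This order is optimal for deterministic methods [12, 15]. Known inexact versions require errors much smaller than the target accuracy. For a Halpern-accelerated proximal method, Yang, Lan, Hou, Liang and Toh [14] obtain the rate $O(1/k)$ under weighted summability, and give an example in which it holds only if $\sum k\Delta_k<\infty$. Le, Mordukhovich and Théra [10] treat nonsummable errors by Tikhonov regularization. For errors of size $\delta$, the usual estimate for a single regularization with parameter $\mu$ is of order $\mu D+\delta/\mu$, which is at best $\sqrt{D\delta}$.

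We prove the following results.

* For each $\alpha\in(1/2,1)$, starting every extragradient step from a suitable average of the past iterates leaves at most $c_\alpha((D/\epsilon)^{1/\alpha}+\sum\Delta_k/\epsilon)$ bad iterates, for all $\epsilon$ at once. Under errors bounded by $\delta$, the long-run root mean square residual is $O(\delta)$ (Theorem 3.1).
* A multistage version has residual $O(D/N+\delta\log\log N)$ after $N$ calls. With randomization, $\delta$ can be replaced in expectation by the mean error (Theorem 4.1). Consequently $\sum\Delta_k\log\log k<\infty$ suffices for the rate $O(1/k)$ almost surely (Theorem 4.2).
* The dependence on the total error is optimal in the first result, and optimal up to the factor $\log\log N$ in the second (Theorem 5.1).

Our assumptions on $f$ are stronger than those of [18], which allow pseudomonotone mappings that are Lipschitz only on bounded sets. We count calls, not the cost of forming averages. We do not know whether the factor $\log\log N$ can be removed.

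Several ingredients have precedents. Averaging over all past iterates goes back to Mann [11]; see [6] for inexact versions. Our weights are the Grünwald–Letnikov weights of a fractional derivative, whose linear regularity theory is developed in [8]. Lemma 2.2 uses a symmetric multiplier of Zames–Falb type [16]. Lemma 2.3 is a nonlinear substitute for the Calderón–Zygmund decomposition [4]. Section 4 is related to recursive regularization [1, 5], which passes through logarithmically many scales. Lemma 2.3 allows us to cross many scales while paying for the errors only once.

## 2. Auxiliary Results

The letter $c$ denotes absolute constants, which may change from line to line. For a sequence $v=\{v_k\}$ we write $\|v\|_2=(\sum_k\|v_k\|^2)^{1/2}$.

Let $N_C$ be the normal cone operator and put $A=f+N_C$. This operator is monotone. If $\tau L<1$, the contraction $v\mapsto P_C(z-\tau f(v))$ has a fixed point, which solves $z\in v+\tau Av$. Hence $A$ is maximal monotone. By Minty's theorem [2], $J_t=(I+tA)^{-1}$ is defined on $X$ for each $t>0$, and both $J_t$ and $I-J_t$ are nonexpansive.

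If $g\in Av$, then $v=P_C(v+L^{-1}(g-f(v)))$, so $R(v)\le\|g\|/L$. Since $R$ is $3$-Lipschitz,
$$R(x)\le3\|x-v\|+\|g\|/L\qquad(x\in X,\ g\in Av).\tag{2.1}$$

The first lemma is a variant of the standard extragradient estimate. Part (b) is classical; compare [13].

**Lemma 2.1.** *Let $F:X\to X$ be $q$-Lipschitz with $q<1$, and let $\mu\ge0$ satisfy $\langle Fx-Fx',x-x'\rangle\ge\mu\|x-x'\|^2$ on $C$. Let $z\in X$, $v\in C$, $g\in Fv+N_C(v)$, and*
$$y=P_C(z-Fz),\qquad z^+=P_C(z-Fy).$$

*(a) We have $\|z^+-v\|\le\|z-v-g\|+q(1-q^2)^{-1/2}\|g\|$.*

*(b) If $g=0$ and $2\mu\le1-q^2$, then $\|z^+-v\|\le(1-\mu/2)\|z-v\|$.*

*Proof.* The projection inequalities for $z^+$ and $y$, tested at $v$ and $z^+$ respectively, read
$$\|z^+-v\|^2\le\|z-v\|^2-\|z-z^+\|^2+2\langle Fy,v-z^+\rangle,$$
$$\|z-y\|^2+\|z^+-y\|^2\le\|z-z^+\|^2+2\langle Fz,z^+-y\rangle.$$
We add them and use
$$2\langle Fz-Fy,z^+-y\rangle\le q^2\|z-y\|^2+\|z^+-y\|^2,\qquad \langle Fy-g,y-v\rangle\ge\mu\|y-v\|^2.$$
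This gives
$$\begin{aligned}\|z^+-v\|^2&\le\|z-v\|^2-(1-q^2)\|z-y\|^2-2\langle g,y-v\rangle-2\mu\|y-v\|^2\\&=\|z-v-g\|^2+q^2\|z-y\|^2-\|z-y-g\|^2-2\mu\|y-v\|^2.\end{aligned}$$
Part (a) follows because $q^2\|a\|^2-\|a-g\|^2\le q^2(1-q^2)^{-1}\|g\|^2$ for all $a\in X$. Under the assumptions of (b), the right side is at most
$$\|z-v\|^2-2\mu(\|z-y\|^2+\|y-v\|^2)\le(1-\mu)\|z-v\|^2.\qquad\square$$

For $\alpha\in(0,1)$ define
$$\gamma=\cos\frac{\pi\alpha}2,\qquad\beta_0=1,\qquad\beta_k=\prod_{j=1}^k\Big(1-\frac\alpha j\Big),\qquad a_k=\beta_{k-1}-\beta_k\quad(k\ge1).$$
Then $a_k>0$, $\beta_k\le(k+1)^{-\alpha}$ and $\beta_k+\sum_{j=1}^ka_j=1$. The binomial series gives
$$1-\sum_{j\ge1}a_j\zeta^j=(1-\zeta)^\alpha\qquad(|\zeta|\le1).\tag{2.2}$$
For a sequence $v$, extended by zero to negative indices, put $(Wv)_k=\sum_{j\ge1}a_jv_{k-j}$. The operator $W$ has norm at most one in $\ell^1$ and in $\ell^2$.

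**Lemma 2.2.** *Let $G$ be maximal monotone with $0\in G0$. If $g_k\in Gv_k$ and*
$$v_k-(Wv)_k+g_k=h_k\qquad(0\le k\le n),$$
*then $\gamma\|g\|_2\le\|h\|_2$.*

*Proof.* Fix $\mu>0$. Put $v_k=g_k=0$ for $k<0$. For $k>n$, use Minty's theorem to define $v_k$ and $g_k\in Gv_k$ recursively by
$$(1+\mu)v_k+g_k=(Wv)_k.$$
Since $\langle g_k,v_k\rangle\ge0$, both $(1+\mu)\|v_k\|$ and $\|g_k\|$ are at most $\|(Wv)_k\|$ for $k>n$. Summing over $n<k\le n'$ gives
$$\mu\sum_{n<k\le n'}\|v_k\|\le\sum_{k\le n}\|v_k\|.$$
Hence the extended sequences belong to $\ell^1(\mathbb Z;X)$. They satisfy $(1+\mu)v-Wv+g=h^\mu$, where $h^\mu=h+\mu v$ on $\{0,\dots,n\}$ and $h^\mu=0$ elsewhere. By monotonicity,
$$\mu\sum_{k\in\mathbb Z}\langle g_k,v_k\rangle+\frac12\sum_{j\ge1}a_j\sum_{k\in\mathbb Z}\langle g_k-g_{k-j},v_k-v_{k-j}\rangle\ge0.\tag{2.3}$$

In the complexification of $X$, write $\hat v(\varphi)=\sum_kv_ke^{ik\varphi}$, and put
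$$Q(\varphi)=\mu+(1-e^{i\varphi})^\alpha,\qquad\chi=\operatorname{Re}Q/|Q|.$$
We have $|\arg Q|\le\pi\alpha/2$, so $\chi\ge\gamma$. By (2.2), $Q\hat v=\hat h^\mu-\hat g$ and
$$\mu+\tfrac12\sum_ja_j|1-e^{ij\varphi}|^2=\operatorname{Re}Q.$$
Parseval's identity therefore turns (2.3) into
$$0\le\int_{-\pi}^{\pi}\operatorname{Re}Q\,\operatorname{Re}\langle\hat g,\hat v\rangle\,d\varphi\le\int_{-\pi}^{\pi}\big(\chi\|\hat g\|\|\hat h^\mu\|-\chi^2\|\hat g\|^2\big)\,d\varphi.$$
By the Cauchy–Schwarz inequality, $\|\chi\hat g\|_{L^2}\le\|\hat h^\mu\|_{L^2}$. Thus $\gamma(\sum_{k=0}^n\|g_k\|^2)^{1/2}\le\|h^\mu\|_2$. Let $\mu\to0$. $\square$

Lemma 2.2 charges each error quadratically. To charge large errors only linearly, we compare the given sequence with one that receives them gradually. Put
$$\psi(t)=\min\{t,t^2\}\qquad(t\ge0).$$

**Lemma 2.3.** *Let $G$ be maximal monotone, $J=(I+G)^{-1}$, $0\in Gv_*$, $x\in X$ and $0\le\kappa\le\gamma/2$. Suppose that, for $0\le k\le n$, we have $z_k=\beta_kx+(Wu)_k$, $\delta_k\ge0$ and*
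$$\|u_k-Jz\|\le\|z_k-z\|+\kappa\|z-Jz\|+\delta_k\quad\text{for all }z\in X.\tag{2.4}$$
*Put $\rho_k=\|z_k-Jz_k\|$ and $\eta_k=\beta_k\|x-v_*\|+\delta_k$. Then*
$$\|\rho\|_2\le3\gamma^{-1}\|\eta\|_2,\tag{2.5}$$
*and for each $\lambda>0$,*
$$\operatorname{Card}\{k\le n:\ \rho_k>3\lambda\}\le9\gamma^{-2}\sum_{k=0}^n\psi(\eta_k/\lambda).\tag{2.6}$$

*Proof.* The weights defining $z_k$ sum to one, so after a translation we may assume that $v_*=0$. Denote the sum in (2.6) by $\Psi$. Write $\eta_k=\eta_k'+\eta_k''$, where $\eta'_k=\eta_k$ if $\eta_k\le\lambda$ and $\eta'_k=0$ otherwise. Define nonnegative numbers $b_k,d_k$ recursively by
$$b_k=\min\{\lambda,(Wd)_k+\eta_k''\},\qquad d_k=(Wd)_k+\eta_k''-b_k.$$
Since $\sum_{k\le n}(Wd)_k\le\sum_{k\le n}d_k$, we have $\sum b_k\le\sum\eta''_k$. Moreover, $b_k=\lambda$ whenever $d_k>0$. Therefore
$$\operatorname{Card}\{k\le n:\ d_k>0\}\le\Psi,\qquad\|\eta'\|_2^2+\|b\|_2^2\le\lambda^2\Psi.\tag{2.7}$$

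Next define, again recursively,
$$\tilde z_k=(W\tilde u)_k,\qquad v_k=J\tilde z_k,\qquad g_k=\tilde z_k-v_k\in Gv_k,$$
where $\tilde u_k$ is the point nearest to $v_k$ in the closed ball of radius $d_k$ about $u_k$. Since $\|u_j-\tilde u_j\|\le d_j$ for all $j$,
$$\|z_k-\tilde z_k\|+\delta_k\le(Wd)_k+\eta_k=\eta_k'+b_k+d_k.\tag{2.8}$$
Put $e_k=\tilde u_k-v_k$. By (2.8) and (2.4) with $z=\tilde z_k$,
$$\|e_k\|=\max\{0,\|u_k-v_k\|-d_k\}\le\eta_k'+b_k+\kappa\|g_k\|.$$
By construction, $v-Wv+g=We$. Lemma 2.2 gives $\gamma\|g\|_2\le\|e\|_2$. As $\kappa\le\gamma/2$, we obtain
$$\|g\|_2\le2\gamma^{-1}(\|\eta'\|_2+\|b\|_2).\tag{2.9}$$
By (2.7) and (2.9), at most $8\gamma^{-2}\Psi$ indices satisfy $\|g_k\|>\lambda$. Since $I-J$ is nonexpansive, (2.8) also gives
$$\rho_k\le\|g_k\|+\eta_k'+b_k+d_k.\tag{2.10}$$
Thus $\rho_k\le3\lambda$ unless $d_k>0$ or $\|g_k\|>\lambda$. This proves (2.6).

Finally, take $\lambda>\max_k\eta_k$. Then $b=d=0$ and $\eta'=\eta$, so (2.9) and (2.10) imply (2.5). $\square$

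The last lemma computes $J_t$ with an error controlled by the mean error of the calls.

**Lemma 2.4.** *Let $L=1/4$, $t\ge4$, $p,x\in X$, and let $m\ge1$ be an integer. With $4m$ calls one can compute a point $\mathcal J_{t,m}(p;x)$ such that*
$$\|\mathcal J_{t,m}(p;x)-J_tp\|\le e^{-m/(2t)}\|x-J_tp\|+8t\omega,$$
*where $\omega$ is the mean of the error bounds of these calls.*

*Proof.* Put $F\xi=f(\xi)+(\xi-p)/t$. Lemma 2.1(b) applies with $q=1/2$, $\mu=1/t$ and $v=J_tp$. Each projection $P_C(\xi-F\xi')$ is one call. Perform $2m$ extragradient steps for $F$ from $\xi_0=x$, and return the average of $\xi_{m+1},\dots,\xi_{2m}$.

If $\nu_j$ is the sum of the two error bounds in step $j$, then
$$\|\xi_{j+1}-v\|\le\Big(1-\frac1{2t}\Big)\|\xi_j-v\|+\nu_j.$$
Iterating and averaging, we bound the error of the returned point by $e^{-m/(2t)}\|x-v\|+(2t/m)\sum_j\nu_j$. Here $\sum_j\nu_j=4m\omega$. $\square$

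## 3. Inexact Iterates with Memory

In this section each extragradient step starts from a convex combination of all previous iterates. The formal choice $\alpha=1$ in (3.1) gives $z_k=x_k$, as in the classical method.

**Theorem 3.1.** *Let $\alpha\in(1/2,1)$ and $\tau=\gamma/(3L)$. Suppose that for each integer $k\ge0$,*
$$z_k=\beta_kx_0+\sum_{j=1}^ka_jx_{k+1-j},\tag{3.1}$$
$$\|y_k-P_C(z_k-\tau f(z_k))\|\le\Delta_k,\qquad\|x_{k+1}-P_C(z_k-\tau f(y_k))\|\le\Delta_k.\tag{3.2}$$
*There is a constant $c_\alpha$, depending only on $\alpha$, such that for all $n\ge0$ and $\epsilon>0$,*
$$\operatorname{Card}\{k\le n:\ R(z_k)>\epsilon\}\le c_\alpha\Big[\Big(\frac D\epsilon\Big)^{1/\alpha}+\sum_{k=0}^n\min\Big\{\frac{\Delta_k}\epsilon,\frac{\Delta_k^2}{\epsilon^2}\Big\}\Big]\tag{3.3}$$
*and*
$$\sum_{k=0}^nR(z_k)^2\le c_\alpha\Big(D^2+\sum_{k=0}^n\Delta_k^2\Big).\tag{3.4}$$

*Proof.* Put $G=\tau A$, $J=J_\tau$, $q=\gamma/3$ and $u_k=x_{k+1}$. By (3.2), $u_k$ is within $2\Delta_k$ of the result of an exact extragradient step from $z_k$. Given $z\in X$, apply Lemma 2.1(a) to this step with $F=\tau f$, $v=Jz$ and $g=z-Jz$. We obtain (2.4) with
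$$\delta_k=2\Delta_k,\qquad\kappa=q(1-q^2)^{-1/2}\le\gamma/2.$$
Hence Lemma 2.3 applies with $\eta_k=\beta_kD+2\Delta_k$. By (2.1),
$$R(z_k)\le(3+q^{-1})\rho_k\le6\gamma^{-1}\rho_k.$$
Since $\sum\beta_k^2<\infty$, (2.5) implies (3.4).

For (3.3), use (2.6) with $\lambda=\gamma\epsilon/18$. We have $\psi(at)\le a^2\psi(t)$ for $a\ge1$, and $\psi(s+t)\le4\psi(s)+4\psi(t)$. The cardinality in (3.3) is therefore at most
$$c\gamma^{-4}\sum_{k=0}^n\big(\psi(\beta_kD/\epsilon)+\psi(\Delta_k/\epsilon)\big).$$
Finally,
$$\sum_{k\ge0}\psi(\beta_kD/\epsilon)\le\int_0^\infty\psi(t^{-\alpha}D/\epsilon)\,dt=\Big(\frac1{1-\alpha}+\frac1{2\alpha-1}\Big)\Big(\frac D\epsilon\Big)^{1/\alpha}.\qquad\square$$

If $\Delta=\sum\Delta_k<\infty$, the total number of bad iterates is thus at most $c_\alpha((D/\epsilon)^{1/\alpha}+\Delta/\epsilon)$. Square-summable errors already imply $R(z_k)\to0$. If only $\Delta_k\le\delta$ is known, then
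$$\limsup_{n\to\infty}\frac1n\sum_{k<n}R(z_k)^2\le c_\alpha\delta^2.$$
None of these conclusions requires $C$, $S$ or the iterates to be bounded.

## 4. The Accelerated Rate in the Presence of Errors

We now obtain the optimal dependence on $D$, for a single reported point. In this section the calls are numbered $1,2,\dots$, and $\Delta_j$ bounds the error of call $j$. Put $\Lambda(N)=\log\log(N+16)$.

**Theorem 4.1.** *For each integer $N\ge1$ there is a randomized method, depending only on $N$, $L$ and $x_0$, which makes at most $N$ calls and returns a point $\bar x$ with*
$$R(\bar x)\le c\Big(\frac DN+\Xi\Big).$$
*Here $\Xi\ge0$ satisfies*
$$\mathbb E\,\Xi\le c\,\frac{\Lambda(N)}N\sum_{j=1}^N\Delta_j,$$
*and, for every outcome of the random choices,*
$$\Xi\le c\,\Lambda(N)\max_{j\le N}\Delta_j.$$
*In particular, fixing the choices gives a deterministic method with $R(\bar x)\le c(D/N+\Lambda(N)\delta)$ whenever all $\Delta_j\le\delta$.*

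*Proof.* Multiplying $f$ and $L$ by the same positive number changes neither $S$, nor $R$, nor the available calls. We may therefore assume that $L=1/4$. We use the weights of Section 2 with $\alpha=1/2$, so that $\gamma^{-2}=2$.

*Step 1. The method.* Let $T\ge16$ be an integer. Define
$$s_0=1,\qquad s_i=\min\{2s_{i-1}^{3/2},T/4\},\qquad t_i=T/s_i,$$
and let $K$ be the first index with $t_K=4$. For $i<K$ we have $\log_2s_i=2((3/2)^i-1)$. Hence $K\le c\Lambda(T)$. For $1\le i\le K$ put
$$M_i=\big\lceil(t_{i-1}/t_i)^2\big\rceil,\qquad m_i=\Big\lceil2t_i\log(10^4M_i)+\frac T{KM_i}\Big\rceil.$$

Stage $i$ produces a point $p_i$ and an approximation $\bar x_i$ of $J_{t_i}p_i$. At stage $0$, set
$$p_0=x_0,\qquad\bar x_0=\mathcal J_{T,T}(x_0;x_0).$$
At stage $i\in\{1,\dots,K\}$, set $w=(p_{i-1}-\bar x_{i-1})/t_{i-1}$ and compute
$$z_k=\beta_k\bar x_{i-1}+(Wu)_k,\qquad u_k=\mathcal J_{t_i,m_i}(z_k+t_iw;z_k)\qquad(0\le k<M_i).$$
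Choose $k_i$ uniformly at random among the $\lceil M_i/2\rceil$ indices with the smallest values of $\|z_k-u_k\|$, breaking ties by index. Set
$$p_i=z_{k_i}+t_iw,\qquad\bar x_i=u_{k_i}.$$
The output is $\bar x=\bar x_K$.

*Step 2. The number of calls.* Stage $0$ makes $4T$ calls, and stage $i\ge1$ makes $4M_im_i\ge4T/K$ calls. For $1\le i\le K$,
$$M_i\le2(s_i/s_{i-1})^2\le8s_{i-1},\qquad M_it_i\le4Ts_{i-1}^{-1/2},\qquad s_{i-1}\ge2^{i-1}.$$
Thus $M_im_i\le cTs_{i-1}^{-1/4}+T/K$, and the total number of calls is at most $c_0T$ for an absolute constant $c_0$.

We take $T=\lfloor N/c_0\rfloor$. If this number is less than $16$, we return $x_0$ instead and put $\Xi=0$. In that case (2.1) gives $R(x_0)\le3D\le cD/N$.

*Step 3. The effect of one stage.* Put
$$v_i=J_{t_i}p_i,\qquad g_i=(p_i-v_i)/t_i\in Av_i,\qquad r_i=\|\bar x_i-v_i\|/t_i.$$
Let $\xi_0$ be the mean error bound at stage $0$. Since $\|x_0-J_Tx_0\|\le D$, Lemma 2.4 gives
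$$\|g_0\|\le D/T,\qquad r_0\le D/T+8\xi_0.\tag{4.1}$$

Fix $i\ge1$ and write $t=t_i$, $M=M_i$ and $r=r_{i-1}$. Then $\|w-g_{i-1}\|=r$. Let $\omega_k$ be the mean error bound of the calls used for $u_k$, and put
$$\bar\omega=\frac1M\sum_{k<M}\omega_k,\qquad\xi_i=\bar\omega+\omega_{k_i},\qquad\theta=e^{-m_i/(2t)}\le\frac{10^{-4}}M.$$
We claim that
$$\|g_i-g_{i-1}\|\le c(r_{i-1}+\xi_i),\qquad r_i\le\tfrac12r_{i-1}+9\xi_i.\tag{4.2}$$

The operator $G=t(A-g_{i-1})$ is maximal monotone, $0\in Gv_{i-1}$, and its resolvent is $Jz=J_t(z+tg_{i-1})$. Put
$$\rho_k=\|z_k-Jz_k\|,\qquad\sigma_k=\|z_k-J_t(z_k+tw)\|.$$
Since $\|J_t(z_k+tw)-Jz_k\|\le tr$, we have $\sigma_k\le\rho_k+tr$. By Lemma 2.4,
$$\|u_k-J_t(z_k+tw)\|\le\theta\sigma_k+8t\omega_k,\tag{4.3}$$
and hence
$$\|u_k-Jz_k\|\le\theta\rho_k+2tr+8t\omega_k.\tag{4.4}$$
As $J$ is nonexpansive, Lemma 2.3 applies with $\kappa=0$ and $\eta_k=h_k+\theta\rho_k$, where
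$$h_k=\beta_kt_{i-1}r+2tr+8t\omega_k.$$
Using $\sum_{k<M}\beta_k\le2\sqrt M$ and $t_{i-1}\le t\sqrt M$, we get
$$\sum_{k<M}h_k\le MtE,\qquad\text{where }E=4r+8\bar\omega.$$
By (2.5), $\|\rho\|_2\le5(\|h\|_2+\theta\|\rho\|_2)$, so $\|\rho\|_2\le10MtE$. Consequently
$$\sum_{k<M}\eta_k\le MtE+\theta\sqrt M\|\rho\|_2\le2MtE.$$

If $E>0$, then (2.6) with $\lambda=144tE$ shows that at most $M/4$ indices satisfy $\rho_k>432tE$. At most $M/4$ indices satisfy $h_k>4tE$. Both statements also hold if $E=0$, since then $\rho=h=0$. By (4.4), at least half of the indices therefore satisfy
$$\|z_k-u_k\|\le(1+\theta)\rho_k+h_k\le440tE.$$
By the selection rule, $\|z_{k_i}-u_{k_i}\|\le440tE$. Together with (4.3), this gives $(1-\theta)\sigma_{k_i}\le440tE+8t\omega_{k_i}$, and so
$$\sigma_{k_i}/t\le3520r+7040\xi_i.$$
Now $g_i-w=(z_{k_i}-v_i)/t$, whence $\|g_i-g_{i-1}\|\le\sigma_{k_i}/t+r$. Also $r_i\le\theta\sigma_{k_i}/t+8\omega_{k_i}$ by (4.3). Since $\theta\le10^{-4}$, (4.2) follows.

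*Step 4. Summation.* Put $\Xi=\sum_{i=0}^K\xi_i$. By (4.1) and (4.2),
$$\sum_{i=0}^Kr_i\le2D/T+18\,\Xi,\qquad\|g_K\|\le c(D/T+\Xi).$$
Since $t_K=4$ and $L=1/4$, (2.1) gives
$$R(\bar x)\le12r_K+4\|g_K\|\le c(D/N+\Xi).$$

For every outcome, $\Xi\le(2K+1)\max_{j\le N}\Delta_j$. Conditionally on the past, $k_i$ is uniform on a set of at least $M_i/2$ indices. Hence $\mathbb E\,\xi_i$ is at most three times the mean error bound at stage $i$. Every stage has at least $4T/K$ calls, so
$$\mathbb E\,\Xi\le\frac KT\sum_{j\le N}\Delta_j.$$
Since $K\le c\Lambda(N)$ and $N\le cT$, the theorem follows. $\square$

To remove the dependence on $N$, divide the calls into the blocks $\{2^l,\dots,2^{l+1}-1\}$, $l\ge0$. In block $l$, run the method of Theorem 4.1 from $x_0$ with $N=2^l$, discarding any unused calls. After call $k$, report the output $\hat x_k$ of the last completed block.

**Theorem 4.2.** *For every outcome of the random choices and every $k\ge1$,*
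$$R(\hat x_k)\le c\Big(\frac Dk+\Lambda(k)\max_{k/4<j\le k}\Delta_j\Big).\tag{4.5}$$
*Assume that $\Delta_*=\sum_j\Lambda(j)\Delta_j<\infty$. Then there is a random variable $Z$ with $\mathbb EZ\le c(D+\Delta_*)$ such that, for all $k\ge1$ and $\epsilon>0$,*
$$R(\hat x_k)\le Z/k,\qquad\operatorname{Card}\{j\ge1:\ R(\hat x_j)>\epsilon\}\le Z/\epsilon.$$
*If $\{\Delta_j\}$ is also nonincreasing, then $Z\le c(D+\Delta_*)$ for every outcome, so randomization is unnecessary.*

*Proof.* Let $\Xi_l$ be the variable of Theorem 4.1 for block $l$. If $l$ is the last block completed after call $k$, then $k<4\cdot2^l$, and the indices of this block lie in $(k/4,k]$. This proves (4.5). It also gives $kR(\hat x_k)\le Z$ with
$$Z=c\Big(D+\sum_{l\ge0}2^l\Xi_l\Big),$$
and the bound on the cardinality follows. By Theorem 4.1,
$$2^l\,\mathbb E\,\Xi_l\le c\sum_{2^l\le j<2^{l+1}}\Lambda(j)\Delta_j.$$
For nonincreasing error bounds we have, for every outcome,
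$$2^l\Xi_l\le c\Lambda(2^l)2^l\Delta_{2^l}\le c\sum_{2^{l-1}<j\le2^l}\Lambda(j)\Delta_j.$$
Summation over $l$ completes the proof. $\square$

## 5. Lower Bounds

We consider arbitrary methods that start from $x_0=0$, access $f$ only through calls, and report one point after each call. Part (b) below is known. We recall its proof, following the construction of [12], because it is short.

**Theorem 5.1.** *Let $N\ge1$, $L>0$ and $0<\delta\le D$.*

*(a) Let $X=C=\mathbb R$ and $\Delta_1=\dots=\Delta_N=\delta$. There are two monotone $L$-Lipschitz mappings, each with a solution at distance $D$, and admissible answers such that the following holds for every method, deterministic or randomized. For one of the mappings, the expected number of the first $N$ reported points with residual $\delta$ is at least $N/2$. For one of them, the expected residual of the $N$th point is at least $\delta/2$.*

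*(b) Let $X=C=\ell^2$ and let the calls be exact. For every deterministic method there is a monotone $L$-Lipschitz mapping, with a solution at distance $D$, for which the first $N$ reported points all have residual at least $D/(N+1)$.*

*Proof.* (a) Put $f_\pm(x)=L\max\{-\delta,\min\{\delta,x\mp D\}\}$. For either sign, $x$ is an admissible answer to the call $P_C(x-\tau f_\pm(y))$. With these answers, the distribution of the reported points does not depend on the sign. The residuals are $\min\{\delta,|x\mp D|\}$, and at each point at least one of them equals $\delta$. Averaging over the two signs proves both claims.

(b) Put $m=N+1$ and $b=2D/\sqrt m$. For orthonormal vectors $e_1,\dots,e_m$, define $Ue_i=e_{i+1}$ for $i<m$, $Ue_m=-e_1$, and $U=0$ on their orthogonal complement. Since $\|U\|\le1$, the mapping
$$f(x)=\tfrac L2(x-Ux-be_1)$$
is monotone and $L$-Lipschitz. It vanishes at $(b/2)\sum_ie_i$, which has norm $D$. If $x\perp e_m$, then $\langle x-Ux-be_1,\sum_ie_i\rangle=-b$, and hence $R(x)\ge D/m$.

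Suppose that call $i$ evaluates $f$ at $y_i$. Choose $e_i$ at that moment, orthogonal to $e_1,\dots,e_{i-1}$ and to $y_1,\dots,y_i$. After call $N$, choose $e_m$ orthogonal to all the preceding $e_i$, all the $y_i$ and all the reported points. Then $f(y_i)$ depends only on $e_1,\dots,e_i$, so all answers are consistent with the final mapping. $\square$

In part (a) the total error is $\Delta=N\delta$, and at least $\Delta/(4\epsilon)$ points are bad on average for $\epsilon=\delta/2$. Thus the term $\Delta/\epsilon$ in Section 3 cannot be improved in order, and the error terms in Theorem 4.1 are optimal up to the factor $\Lambda(N)$. Part (b) shows that the term $D/N$ is optimal for deterministic methods.

Finally, the classical method does not admit such estimates.

**Example 5.2.** Let $X=C=\mathbb C$, regarded as a real Hilbert space. Let $\Delta\ge2\epsilon$, $\theta=2\epsilon/\Delta$ and $f(x)=i\theta Lx$. An exact extragradient step with $\tau\le1/L$ multiplies $x$ by $1-iq-q^2$, where $q=\tau\theta L\le\theta$. The squared modulus of this factor is at least $1-\theta^2$.

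Start at the solution $x_0=0$ and make a single error, so that $|x_1|=\Delta$. For $0\le k-1\le\theta^{-2}/2$, Bernoulli's inequality gives
$$R(x_k)=\theta|x_k|\ge\theta\Delta/\sqrt2>\epsilon.$$
There are therefore at least $\Delta^2/(8\epsilon^2)$ bad iterates, so the quadratic order in [18] is sharp for the classical method. On the same problem, the method of Theorem 3.1 has at most $c_\alpha\Delta/\epsilon$ bad iterates.
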